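# A Dichotomy for Quantum Matrix Products over Semialgebraic Selective Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiring is *selective* if its addition always returns one of its arguments. Quantum search multiplies two $n\times n$ matrices over such a semiring with $\tilde O(n^{5/2})$ operations, and Le Gall and Nishimura lowered this exponent for the $(\max,\min)$ semiring. We ask which semirings allow such an improvement. We treat all selective semirings that are *semialgebraic*, that is, described by polynomial inequalities in a fixed number of real variables. Call such a semiring *wild* if it contains arbitrarily long sequences $(a_x)$ and $(b_y)$ whose products $a_x\odot b_y$ are ordered according to $x+y$, and *tame* otherwise. We prove the following.

- Every tame semiring has an $O(n^{5/2-\varepsilon})$-time quantum algorithm, where $\varepsilon>0$ depends on the semiring. Over every wild semiring, one matrix product computes the distance product. Hence, unless the distance product itself has quantum exponent below $5/2$, the exponent can be lowered exactly for the tame semirings. Tameness is decidable.
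- For tame semirings on the real line the exponent is at most $(5+\omega)/3<2.417$, where $\omega$ is the exponent of matrix multiplication. For semirings defined by comparisons alone, in any fixed dimension, it is at most $6\omega/(2\omega+1)<2.455$.

We also show that a semialgebraic description cannot be replaced by oracle access: there are selective semirings with no such sequences of length $13$ that require $\Omega(n^{5/2})$ calls to $\odot$.

## 1 Introduction

**Background.** The product of two $n\times n$ matrices $A$ and $B$ over a semiring $(S,\oplus,\odot)$ has entries $\bigoplus_k A[i,k]\odot B[k,j]$. Many semirings that arise in path problems are *selective*: $a\oplus b\in\{a,b\}$ for all $a,b$. Writing $a\preceq b$ when $a\oplus b=a$ then defines a total order, and $\oplus$ is the minimum in this order. Quantum minimum finding [11] therefore computes the product with $\tilde O(n^{5/2})$ operations. (Throughout, $\tilde O$ hides factors $n^{o(1)}$.)

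Le Gall and Nishimura [18] asked whether this bound can be improved, and obtained time $O(n^{2.473})$ for the $(\max,\min)$-product. Exponents below $5/2$ were later found for several structured path problems [21] and for maximum witnesses of Boolean products [16]. The exponent $(5+\omega)/3$ for the $(\max,\min)$-product was recently announced in [25]. Here $\omega$ is the exponent of matrix multiplication in characteristic zero, and our numerical values use the bound $\omega\le 9/4$ of [22].

For the distance product, which is the product over $(\min,+)$, we know of no quantum algorithm with exponent below $5/2$. The quantum APSP conjecture (see [4]) states that none exists. Its classical counterpart has been refuted [1], but with exponents far above $5/2$.

The algorithms above treat one product at a time. They do not tell us what separates $(\max,\min)$ from $(\min,+)$, or whether some other semiring resists improvement for a different reason.

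**Our results.** We answer these questions for *semialgebraic* selective semirings. This means that the set $S\subseteq\mathbb R^p$ and the graphs of $\oplus$ and $\odot$ are Boolean combinations of polynomial inequalities with integer coefficients. Symbols such as $\pm\infty$ can be encoded by an extra coordinate. The class contains the Boolean semiring and the real $(\max,\min)$ and $(\min,+)$ semirings. Input coordinates may be integers or, more generally, algebraic numbers of bounded degree with $\mathrm{polylog}(n)$ bits.

**Definition 1.1.** An *addition table* of size $M$ consists of elements $a_1,\dots,a_M,b_1,\dots,b_M\in S$ such that
$$x+y<x'+y'\quad\Longrightarrow\quad a_x\odot b_y\prec a_{x'}\odot b_{y'}.$$
The semiring is *wild* if it has addition tables of every size, and *tame* otherwise.

**Theorem 1.1 (simplified version).** *Let $S$ be a semialgebraic selective semiring.*

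*(a) If $S$ is tame, then for some $\varepsilon>0$ a quantum algorithm computes the product of two $n\times n$ matrices over $S$, with high probability, in time $O(n^{5/2-\varepsilon})$.*

*(b) If $S$ is wild, then the distance product of two $n\times n$ matrices with polynomially bounded integer entries can be computed with one $n\times n$ product over $S$ and $\tilde O(n^2)$ additional classical time.*

*Which case holds can be decided from the formulas defining $S$.*

Within this class, then, the distance product is the only obstruction. The substance of the theorem is that excluding one finite pattern suffices for a fast algorithm, whatever the dimension and the degrees of the polynomials.

As an illustration, consider composition of fuzzy relations, which is the product over $([0,1],\max,T)$ for a t-norm $T$. By the Mostert–Shields theorem [20], every continuous t-norm other than $\min$ contains a copy of $ab$ or of $\max(a+b-1,0)$, and both have addition tables of every size. Under the quantum APSP conjecture, the t-norm treated in [18] is thus the only continuous semialgebraic one with exponent below $5/2$. Discontinuous t-norms can be tame. An example is the nilpotent minimum, which equals $\min(a,b)$ if $a+b>1$ and $0$ otherwise.

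For two subclasses we obtain exponents that do not depend on the semiring. The first bound extends the one announced in [25] from $(\max,\min)$ to every tame semiring on the line.

**Theorem 1.2.** *Over every tame semialgebraic selective semiring $S\subseteq\mathbb R\cup\{\pm\infty\}$, the matrix product can be computed with high probability in quantum time $\tilde O(n^{(5+\omega)/3})\le O(n^{2.417})$.*

Call a semialgebraic selective semiring *comparison-based* if the relation $a\odot b\prec c$ is a Boolean combination of comparisons among constants and coordinates of $a,b,c$.

**Theorem 1.3.** *Over every comparison-based semiring, the matrix product can be computed with high probability in quantum time $\tilde O(n^{6\omega/(2\omega+1)})\le O(n^{2.455})$.*

For example, fix $h$ and rank the paths of a graph by their smallest capacity, then by their second smallest, and so on up to the $h$-th. Theorem 1.3 gives the optimal values for all pairs of vertices in time $O(n^{2.455})$.

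Finally, excluding addition tables is not enough when $\odot$ is given by an oracle.

**Theorem 1.4.** *For every $n$ there is a family of selective semirings, with the same $O(n^2)$ elements and the same addition, such that none has an addition table of size $13$, and every bounded-error quantum algorithm that multiplies $n\times n$ matrices over all of them makes $\Omega(n^{5/2})$ calls to the oracle for $\odot$.*

Part (b) of Theorem 1.1 is a reduction, not an unconditional lower bound, and we do not prove a reduction in the opposite direction. We also leave open whether $\varepsilon$ in part (a) can be an absolute constant, and whether the dichotomy extends to idempotent semirings that are not selective.

Our algorithms follow [18] in dividing the work between Boolean matrix products and quantum enumeration. Geometric partitions were combined with matrix multiplication by Chan [7], and in the quantum setting in [21], for weights determined by points attached to the vertices. Here the $2n^2$ entries are arbitrary. Our main new step is an induction that learns information about rows and columns until the operation depends on only one of its arguments.

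The alternative between essentially unary operations and local addition is familiar from the trichotomy theorem of Peterzil and Starchenko [23], and addition tables resemble the hyperplane order property of Terry and Wolf [26]. Neither result is used in our proofs. The closest algorithmic classifications we know concern other problems: classical $(+,f)$-products for piecewise polynomial $f$ [17], and the quantum query complexity of a single semigroup product [19]. Sections 3 and 4 each begin with an overview.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The three lemmas of this section are variants of standard tools and are proved in the appendix.

**Semialgebraic sets.** By quantifier elimination, every set defined by a first-order formula over $(\mathbb R,+,\times,<)$ is semialgebraic, and the truth of such sentences is decidable.

A *family* is a semialgebraic set $P\subseteq\mathbb R^e\times\mathbb R^p$ defined with integer coefficients. Its *members* are the fibers $P(u)\subseteq\mathbb R^p$ for real parameters $u$. A *cell* of dimension $d$ is a connected semialgebraic set that some coordinate projection maps homeomorphically onto an open subset of $\mathbb R^d$. A *cell family* of dimension $d$ is a nonempty family whose nonempty members are all cells of dimension $d$.

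**Fact 1** (see [5, 9]).

1. Every family can be partitioned into finitely many cell families.
2. Dimension is monotone, invariant under semialgebraic bijections, and additive under Cartesian products. A semialgebraic subset of $\mathbb R^d$ has dimension $d$ if and only if it has an interior point.
3. A semialgebraic function on an open set is $C^2$ outside a closed subset of smaller dimension. In one variable, it is constant or strictly monotone on each part of a finite partition into points and intervals.
4. A nonempty semialgebraic set defined with integer coefficients contains a point with algebraic coordinates.

Suppose that some semialgebraic map with real coefficients has a given first-order property. Applying item 4 to the set of suitable coefficients shows that a map defined with integer coefficients has it too.

**Cuttings.** Let $\varphi(x,y)$ be a semialgebraic function with finitely many values. We say that $y$ *crosses* a set $\Delta$ if $\varphi(\cdot,y)$ is not constant on $\Delta$. The next lemma is a form of Clarkson's random sampling theorem [8].

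**Lemma 2.1.** *For every such $\varphi$ there are a family $\Delta$ and a constant $c$ with the following property. For any nonempty lists $x_1,\dots,x_N$ and $y_1,\dots,y_{N'}$ and any $r\ge2$, the $x_i$ are covered by at most $r^c$ sets $\Delta(\theta)$, each crossed by at most $N'/r$ of the $y_j$. Each $\theta$ consists of a bounded number of the $y_j$ and a bounded integer. If $N,N'\le n$, a Las Vegas algorithm finds these parameters in time $\tilde O(nr^c)$.*

**Products defined by a map.** We use the following theorem of Ramakrishnan.

**Fact 2** ([24]). Every semialgebraic total order has a semialgebraic order embedding into $\mathbb R^m$ with the lexicographic order, for some $m$.

From now on $\mathbb R^m$ is ordered lexicographically. Let $f=(f_1,\dots,f_m)\colon X\times Y\to\mathbb R^m$ be a semialgebraic map defined with integer coefficients.

**Definition 2.1.** Let $A$ and $B$ be $n\times n$ matrices with entries in $X$ and $Y$. Computing their *$f$-product* means finding, for each $(i,j)$, an index $k$ that minimizes $f(A[i,k],B[k,j])$. Addition tables, tameness and wildness of $f$ are defined as in Definition 1.1, with $f(a_x,b_y)$ in place of $a_x\odot b_y$.

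For a semiring with order embedding $\iota$ we take $f(a,b)=\iota(a\odot b)$. Sections 3 and 4 apply to arbitrary $f$ and use no semiring axiom.

**Model of computation.** As in [18], an algorithm can read its input and its classically stored arrays in superposition. Each input coordinate is a real algebraic number, given with $\mathrm{polylog}(n)$ bits by an integer polynomial and an isolating interval. The degrees are bounded by an arbitrary constant, which does not affect our exponents. A fixed formula can be evaluated on a bounded number of such inputs in $\mathrm{polylog}(n)$ time [5].

**Improvement steps and quantum enumeration.** Suppose that each triple $(i,j,k)\in[n]^3$ has a value in a totally ordered set. Given a set $K\subseteq[n]$ and current indices $k_{ij}$, call $(i,j,k)$ *improving* if $k\in K$ and its value is smaller than that of $(i,j,k_{ij})$. An *improvement step* finds one improving triple for every pair $(i,j)$ that has one.

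**Lemma 2.2.** *With high probability, $O(\log^2n)$ improvement steps suffice to find a triple of minimum value for every pair $(i,j)$.*

A *slab* is a set of triples $I\times J\times K'$ in which one factor is a singleton. It is described by listing its three factors. The next lemma is the quantum enumeration of [18] in the form we need.

**Lemma 2.3.** *Consider slabs of total cardinality $V\le\mathrm{poly}(n)$ and total description length $\Lambda$, and a predicate on triples that can be tested in $\tilde O(1)$ time. In time $\tilde O(\Lambda+n^2+n\sqrt V)$ a quantum algorithm finds, with high probability, one triple in the slabs satisfying the predicate for every pair $(i,j)$ that has one.*

## 3 Tame Matrix Multiplication

In this section we give the algorithm under an analytic hypothesis on $f$. Section 4 shows that this hypothesis is equivalent to tameness.

We cover the improving triples by a few tripartite graphs whose triangles are all improving, together with slabs of small total cardinality. The semialgebraic regularity lemma [12] is not enough for this purpose. Its exceptional triples would be the triangles of further graphs, and we could not index them for a quantum search. Slabs are easy to index.

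We treat the coordinates of $f$ in order, shrinking the sets in which the entries are known to lie. Each round either lowers the dimension of these sets or makes one more coordinate constant on them. The coordinates cannot be examined separately: the map $(a,b)\mapsto(a,a+b)$ is tame, although its second coordinate alone is wild.

**Definition 3.1.** A *patch* of $f$ consists of an index $s\in[m]$ and semialgebraic maps $\alpha\colon(-1,1)\to X$ and $\beta\colon(-1,1)\to Y$, with real coefficients allowed, such that:

- the first $s-1$ coordinates of $f(\alpha(x),\beta(y))$ are constant;
- the function $h(x,y)=f_s(\alpha(x),\beta(y))$ is $C^2$, and $\partial_xh(0,0)=\partial_yh(0,0)>0$.

Let $P\subseteq X$ and $Q\subseteq Y$ be cells and let $s\in[m]$. We assign a *type* to each point of $P\times Q$. The type is $1$ if $f_s$ is independent of its second argument on some product neighborhood of the point in $P\times Q$. Otherwise, the type is $2$ if $f_s$ is independent of its first argument on such a neighborhood. In the remaining case the type is $0$. These are first-order conditions.

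**Lemma 3.1.** *Suppose that $f$ has no patch and that $f_1,\dots,f_{s-1}$ are constant on $P\times Q$. Then the points of type $0$ form a set that is empty or has dimension less than $\dim P+\dim Q$.*

*Proof.* Identify $P$ and $Q$ with open sets through their coordinate projections. If the claim fails, Fact 1 gives a product of open boxes on which the type is $0$ and $f_s$ is $C^2$.

The gradient of $f_s$ in its second argument does not vanish throughout this product, since the type would then be $1$. Shrink the boxes so that it vanishes nowhere. The gradient in the first argument does not vanish throughout the smaller product, since the type would again be nonzero.

At some point both gradients are therefore nonzero. Take a short segment through each of its two components, in the direction of the corresponding gradient, and scale the segments so that the two derivatives are equal. They form a patch, a contradiction. ∎

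We also use the following observation, which needs no hypothesis on $f$.

> (∗) If all points of $P'\times Q'\subseteq P\times Q$ have type $1$ and $Q'$ is connected, then $f_s(a,b)$ depends only on $a$ on $P'\times Q'$.

Indeed, $f_s(a,\cdot)$ is locally constant on $Q'$. The symmetric statement holds for type $2$.

Now consider an improvement step for the values $f(A[i,k],B[k,j])$. Let $C[i,j]\in\mathbb R^m$ be the current value of the pair $(i,j)$. All graphs below are tripartite, with one part for each of the indices $i,j,k$.

**Proposition 3.1.** *Suppose that $f$ has no patch. There is a constant $c$ such that, for every $2\le r\le\mathrm{poly}(n)$, a classical Las Vegas algorithm outputs in time $\tilde O(n^2r^c)$*

- *at most $r^c$ graphs, all of whose triangles are improving, and*
- *slabs of total cardinality $O(n^3/r)$,*

*such that every improving triple is a triangle of one of the graphs or lies in one of the slabs.*

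*Proof.* The vertices of our graphs carry labels $u_i$, $v_j$ and $w_k$. Each label consists of a bounded number of coordinates of entries of $A,B,C$ and of bounded integers. Any fixed formula in labels and entries can thus be evaluated in $\tilde O(1)$ time.

Let $s\in[m+1]$, and let $P(u,w)\subseteq X$ and $Q(v,w)\subseteq Y$ be families. A labeled graph *fits* $(s,P,Q)$ if the following conditions hold.

- **(F1)** $A[i,k]\in P(u_i,w_k)$ for every edge $(i,k)$, and $B[k,j]\in Q(v_j,w_k)$ for every edge $(k,j)$.
- **(F2)** For every triangle $(i,j,k)$, the first $s-1$ coordinates of $f$ agree with those of $C[i,j]$ on all of $P(u_i,w_k)\times Q(v_j,w_k)$.

If $P$ and $Q$ are cell families of dimensions $d_1$ and $d_2$, we call $(s,P,Q)$ a *shape* of *rank* $m+1-s+d_1+d_2$. For arbitrary families, we can partition $P$ and $Q$ into cell families and distribute the edges $(i,k)$ and $(k,j)$ accordingly. This divides the triangles among $O(1)$ graphs, each fitting a shape. We call this operation *splitting into cells*.

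We prove the following claim by induction on the rank: for every shape there is a constant $c$ such that the proposition holds for the improving triangles of any graph that fits the shape and uses only indices $k\in K$. This suffices, because the complete graph on $[n],[n],K$ with empty labels fits $(1,X,Y)$ and can be split into cells.

If $s=m+1$, no triangle is improving, by (F1) and (F2). So let $s\le m$, and let $G$ fit the shape $(s,P,Q)$.

**Step 1: making the type constant.** Let $\varphi((a,u),(b,v,w))$ be the type of $(a,b)$ in $P(u,w)\times Q(v,w)$, or $0$ if $(a,b)$ lies outside this product. This function is semialgebraic.

For each $k$ that has edges to both other parts, apply Lemma 2.1 to the points $x_i=(A[i,k],u_i)$ and $y_j=(B[k,j],v_j,w_k)$ given by these edges. We obtain parameters $\theta_{k1},\theta_{k2},\dots$. Assign the edge $(i,k)$ to the first $\ell$ with $x_i\in\Delta(\theta_{k\ell})$. For each $k$ and $\ell$, output the slab
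$$\{i:(i,k)\text{ is assigned to }\ell\}\times\{j:y_j\text{ crosses }\Delta(\theta_{k\ell})\}\times\{k\}.$$
These slabs have total cardinality at most $n^3/r$.

For each $\ell$ and each $t\in\{0,1,2\}$, form a subgraph $G_{\ell,t}$ on the indices $k$ for which $\theta_{k\ell}$ exists. It keeps the edges $(i,k)$ assigned to $\ell$, the edges $(k,j)$ for which $\varphi(\cdot,y_j)\equiv t$ on $\Delta(\theta_{k\ell})$, and all edges $(i,j)$. Every triangle of $G$ outside the slabs belongs to one of these subgraphs.

Append $\theta_{k\ell}$ to the label of $k$. Then $G_{\ell,t}$ fits $(s,P',Q')$, where
$$P'(u,w,\theta)=\{a\in P(u,w):(a,u)\in\Delta(\theta)\},$$
$$Q'(v,w,\theta)=\{b\in Q(v,w):\varphi(\cdot,(b,v,w))\equiv t\text{ on }\Delta(\theta)\}.$$
For all parameters, every point of $P'(u,w,\theta)\times Q'(v,w,\theta)$ has type $t$ in $P(u,w)\times Q(v,w)$. This remains true after splitting into cells. We may thus assume that $P'$ and $Q'$ are cell families, of dimensions $d_1'\le d_1$ and $d_2'\le d_2$.

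Suppose that $t=0$. If the subgraph has a triangle, then (F2) for $G$ lets us apply Lemma 3.1 at the labels of this triangle, which gives $d_1'+d_2'<d_1+d_2$. So we discard the subgraph if this inequality fails, and apply the induction hypothesis if it holds.

**Step 2: comparing with $C$.** Suppose that $t=1$. The case $t=2$ is symmetric, with the roles of $i$ and $j$ exchanged. Write $w$ for the extended label. By (∗), there is a semialgebraic function $\gamma$ such that
$$f_s(a,b)=\gamma(a,u,v,w)\qquad\text{for all }(a,b)\in P'(u,w)\times Q'(v,w).$$
We set $\gamma=0$ wherever this does not define it. The comparison with the $s$-th coordinate $C[i,j]_s$ now no longer involves the entry $B[k,j]$. Define
$$\psi((z,v),(a,u,w))=\operatorname{sign}\big(\gamma(a,u,v,w)-z\big).$$

For each $i$, apply Lemma 2.1 to $\psi$ and the points $x_j=(C[i,j]_s,v_j)$ and $y_k=(A[i,k],u_i,w_k)$ given by the edges at $i$. Call the resulting parameters $\theta_{i\ell}$. As in Step 1, output the crossing triples as slabs, now with $i$ fixed. Divide the other triangles among subgraphs indexed by $\ell$ and by the constant sign of $\psi(\cdot,y_k)$ on $\Delta(\theta_{i\ell})$.

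If the sign is negative, every triangle is improving, by (F1) and (F2), and we output the subgraph. If it is positive, no triangle is improving, and we discard the subgraph.

If the sign is zero, append $\theta_{i\ell}$ to the label of $i$ and put
$$P''(u,\theta,w)=\{a\in P'(u,w):\psi(\cdot,(a,u,w))\equiv0\text{ on }\Delta(\theta)\}.$$
Condition (F1) holds for $P''$ by construction. Every triangle satisfies $(C[i,j]_s,v_j)\in\Delta(\theta_{i\ell})$, so $f_s$ equals $C[i,j]_s$ on all of $P''(u_i,\theta_{i\ell},w_k)\times Q'(v_j,w_k)$. The subgraph therefore fits $(s+1,P'',Q')$. Splitting it into cells gives shapes of smaller rank, and we apply the induction hypothesis.

**Choice of parameters.** Run Step 1 with parameter $r$. It produces at most $r^{c_1}$ graphs, for a constant $c_1$. Run Step 2 with parameter $r^{c_1+1}$. The two steps then produce at most $r^{c_2}$ graphs in total, for a constant $c_2$. Make the recursive calls with parameter $r^{c_2+1}$. Each of these three stages contributes slabs of total cardinality $O(n^3/r)$.

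The recursive calls involve finitely many shapes, which are determined by $(s,P,Q)$ and do not depend on the input. Hence there are $r^{O(1)}$ graphs, and the running time is $\tilde O(n^2r^{O(1)})$. ∎

**Theorem 3.1.** *If $f$ has no patch, then for some $\varepsilon>0$ the $f$-product can be computed with high probability in quantum time $O(n^{5/2-\varepsilon})$.*

*Proof.* By Lemma 2.2 it suffices to implement an improvement step. Apply Proposition 3.1. In each output graph, a Boolean product with witnesses [2] finds a triangle on every edge $(i,j)$ that lies in one, in time $\tilde O(n^\omega)$. Lemma 2.3 handles the slabs. The total time is
$$\tilde O\left(r^cn^\omega+\frac{n^{5/2}}{\sqrt r}\right).$$
Taking $r=n^{(5-2\omega)/(2c+1)}$ gives the exponent $\frac52-\frac{5-2\omega}{4c+2}$, which is below $5/2$ because $\omega<5/2$. ∎

## 4 Wild Matrix Multiplication

In this section we show that $f$ is wild if and only if it has a patch, and complete the proof of Theorem 1.1. A patch is almost linear near the origin, so it contains addition tables with easily computed elements. For the converse we repeat the induction of Section 3, using Szemerédi's theorem to keep a large table inside the shrinking sets.

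**Lemma 4.1.** *If $f$ has a patch, then it has an addition table of every size $M$ whose elements have algebraic coordinates of bounded degree and can each be computed in $\mathrm{polylog}(M)$ time.*

*Proof.* Being a patch is a first-order property, so we may assume that $\alpha$ and $\beta$ are defined with integer coefficients. Let $\lambda=\partial_xh(0,0)>0$. By Taylor's theorem there is a constant $\kappa$ such that
$$|h(x,y)-h(0,0)-\lambda(x+y)|\le\kappa(x+y)^2\qquad\text{for }0\le x,y\le 1/2.$$
Fix an integer $L>\max(2,8\kappa/\lambda)$. Set $\delta=1/(LM^2)$, $a_x=\alpha(x\delta)$ and $b_y=\beta(y\delta)$ for $x,y\in[M]$.

The value $f_s(a_x,b_y)$ differs from $h(0,0)+\lambda\delta(x+y)$ by at most $4\kappa M^2\delta^2<\lambda\delta/2$. Since the earlier coordinates are constant, these elements form an addition table. They are values of fixed semialgebraic maps at rationals with $O(\log M)$ bits, which gives the bounds on degree and time [5]. ∎

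**Lemma 4.2.** *If $f$ has no patch, then $f$ is tame.*

*Proof.* We first show that tables survive thinning. Fix $\eta>0$, and let $I,J\subseteq[M]$ have at least $\eta M$ elements each. By averaging, $I$ meets some translate of $J$ in at least $\eta^2M/2$ elements. By Szemerédi's theorem [27], this intersection contains an arithmetic progression whose length tends to infinity with $M$. So $I$ and $J$ contain long progressions with the same difference, and these again index an addition table. Consequently, if we have tables of unbounded size and keep a constant fraction of each side of each table, we still have tables of unbounded size.

Let $P$ and $Q$ be cell families in $X$ and $Y$, of dimensions $d_1$ and $d_2$, and let $s\in[m+1]$. We claim that there is a common bound on the sizes of the tables lying in those products $P(u)\times Q(v)$ on which $f_1,\dots,f_{s-1}$ are constant. The lemma follows by taking $s=1$, partitioning $X$ and $Y$ into cells, and thinning.

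We use induction on $m+1-s+d_1+d_2$. If $s=m+1$, there is no table of size $2$. Let $s\le m$, and suppose that there are tables of unbounded size.

Let $\varphi(a,(b,u,v))$ be the type of $(a,b)$ in $P(u)\times Q(v)$, or $0$ outside this product. Apply Lemma 2.1 with $r=2$ to the two sides of each table. Some $\Delta(\theta)$ contains a constant fraction of the $a_x$. For some $t$, at least a sixth of the $b_y$ satisfy $\varphi(\cdot,(b_y,u,v))\equiv t$ on $\Delta(\theta)$. These elements lie in members of the two families
$$P(u)\cap\Delta(\theta)\qquad\text{and}\qquad\{b\in Q(v):\varphi(\cdot,(b,u,v))\equiv t\text{ on }\Delta(\theta)\}.$$
Partition both families into cell families, thin the tables, and pass to a subsequence. We obtain a fixed $t$ and tables of unbounded size in products $P'\times Q'$ whose points all have type $t$. Here $P'$ and $Q'$ are members of two fixed cell families.

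If $t=0$, Lemma 3.1 gives $\dim P'+\dim Q'<d_1+d_2$, contrary to the induction hypothesis.

If $t=1$, then $f_s(a,b)=\gamma(a)$ on $P'\times Q'$, by (∗). A table of size at least $3$ satisfies
$$f(a_x,b_1)<f(a_{x+1},b_1)<f(a_x,b_3).\tag{1}$$
Since the earlier coordinates are constant, this gives $\gamma(a_x)\le\gamma(a_{x+1})\le\gamma(a_x)$. All the $a_x$ therefore lie in
$$P''=\{a\in P':f_s(a,b_1)=f_s(a_1,b_1)\},$$
which is a member of a fixed family with the additional parameters $a_1,b_1$. The coordinates $f_1,\dots,f_s$ are constant on $P''\times Q'$. Partitioning this family into cell families and thinning once more contradicts the induction hypothesis for $s+1$. The case $t=2$ is symmetric. ∎

**Theorem 1.1 (complete version).** *Let $f\colon X\times Y\to\mathbb R^m$ be a semialgebraic map defined with integer coefficients. Then $f$ is wild if and only if it has a patch, and this is decidable.*

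*(a) If $f$ is tame, the $f$-product can be computed with high probability in quantum time $O(n^{5/2-\varepsilon})$, for some $\varepsilon>0$ depending on $f$.*

*(b) If $f$ is wild, the distance product of two $n\times n$ matrices with entries in $\{-W,\dots,W\}\cup\{\infty\}$, where $W\le\mathrm{poly}(n)$, reduces in $\tilde O(n^2)$ time to one $f$-product of the same size. This holds even if only the minimum values are returned, without their indices.*

*Proof.* The equivalence is given by Lemmas 4.1 and 4.2, and (a) then follows from Theorem 3.1.

For (b), replace $\infty$ by $3W+1$, add $W+1$ to every entry, and double every entry. The new entries are even integers in $[M]$, where $M=8W+4$, and their distance product determines the original one.

Using the table of Lemma 4.1, replace each entry $x$ of the first matrix by $a_x$ and each entry $y$ of the second by $b_y$. Each minimum in the $f$-product is a value $f(a_x,b_y)$ for which $x+y$ is the required distance. This distance is even. Comparing the minimum with a value $f(a_{x'},b_{y'})$ for which $x'+y'$ is odd thus reveals whether $x+y<x'+y'$. Binary search recovers the distance.

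For decidability, run two searches in parallel. The first looks for an $M$ such that there is no table of size $M$. The second looks for formulas with integer coefficients that define a patch. Each test is a first-order sentence, and exactly one search terminates. ∎

The simplified version follows by taking $f(a,b)=\iota(a\odot b)$. A formula for $\iota$ can also be found by exhaustive search.

The patch criterion is often easy to check. Suppose that each coordinate of $f$ agrees at every point with one of finitely many semialgebraic functions of a single argument. For any $\alpha$ and $\beta$, the function $h$ then depends on only one variable on open sets arbitrarily close to the origin. Hence $f$ has no patch. This covers $(\max,\min)$ and the nilpotent minimum. It also covers products that do not come from semirings, such as finding the smallest disk $B[k,j]$ that contains the corresponding point $A[i,k]$.

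## 5 Explicit Exponents: the Real Line and Bottleneck Paths

In this section we replace cuttings by sorting, which removes the dependence of the exponent on the semiring.

### 5.1 Quantum Algorithm for Semirings on the Line

We first reduce every tame semiring on the line to a problem about intervals. We then solve this problem using the row and column balancing of Duan and Pettie [10], together with Lemmas 2.2 and 2.3.

*Proof of Theorem 1.2.* After a semialgebraic change of variable we have $S\subseteq[-1,1]$. By Facts 1 and 2, $S$ splits into finitely many points and open intervals, on each of which $\preceq$ is the usual order or its reverse. Call these the *segments* of $S$.

Take a cylindrical decomposition of $S\times S$ into points, vertical intervals, graphs $b=g(a)$ and open bands $g(a)<b<g'(a)$. Refine it so that:

- the functions $g$ and $g'$ are monotone;
- $\odot$ maps each part into one segment;
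- on each band, $\odot$ is $C^2$ and each partial derivative has constant sign.

The horizontal and vertical sections of every part are then intervals.

If both derivatives were nonzero on some band, the Taylor estimate of Lemma 4.1, applied to $\pm(a\odot b)$ with suitably oriented and scaled variables, would give tables of every size. Hence $a\odot b$ is a function of $a$ alone or of $b$ alone on each band. The same is true on the other parts. By subdividing the range of this variable, we make the function monotone.

We treat each part separately and take the best result. Up to transposition and a change of sign, each part gives the following problem: given numbers $A[i,k]$ and intervals $J[k,j]$, find for each $(i,j)$ an index $k$ that maximizes $A[i,k]$ subject to $A[i,k]\in J[k,j]$. Call the triples satisfying this constraint *feasible*. By sorting, we may assume that the entries of $A$ are the distinct integers $1,\dots,n^2$.

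Let $t\in[n]$ be a parameter. Divide these integers into at most $t$ blocks of at most $\lceil n^2/t\rceil$ consecutive values. Within each block, divide the sorted entries of each row into *row groups* of size $\lceil n/t\rceil$, except that the last group may be smaller. Define *column groups* in the same way. A block has at most $2n$ groups of each kind. Call a feasible triple *inner* if the whole column group of $A[i,k]$ lies in $J[k,j]$.

**Step 1: inner triples.** For each block, multiply two Boolean matrices. The first records which row groups share an entry with which column groups. The second records, for each group of a column $k$ and each $j$, whether the group lies in $J[k,j]$.

In total time $\tilde O(tn^\omega)$ we learn, for each $(i,j)$, the highest group of row $i$ that contains the entry of an inner triple, if there is one. Quantum maximum finding in this group returns a feasible triple at least as good as every inner one. These searches cost $\tilde O(n^2\sqrt{n/t})$.

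**Step 2: the other feasible triples.** The groups of column $k$ are consecutive runs of the sorted column. So at most two of them meet $J[k,j]$ without lying inside it. The remaining feasible triples thus lie in slabs, one for each column group, of total cardinality $O(n^3/t)$.

Give these triples the value $-A[i,k]$ and all other triples the value $\infty$. Lemmas 2.2 and 2.3 find the best one for each pair in time $\tilde O(n^2t+n^{5/2}/\sqrt t)$.

The total time is $\tilde O(tn^\omega+n^{5/2}/\sqrt t)$. Taking $t=\lceil n^{(5-2\omega)/3}\rceil$ proves the theorem. ∎

### 5.2 Quantum Algorithm for Comparison-Based Semirings

Here an improvement step reduces to finding triangles in graphs with $O(n^2)$ edges. We combine the degree threshold of Alon, Yuster and Zwick [3] with quantum enumeration.

*Proof of Theorem 1.3.* Let $C[i,j]\in S$ be the current value of $(i,j)$. Write the relation $a\odot b\prec c$ as a disjunction of conjunctions of equalities and strict inequalities. Replace all coordinates and constants by their ranks, which have $O(\log n)$ bits.

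An inequality $x<y$ holds exactly when, for some bit position, $x$ and $y$ agree above that position and have bits $0$ and $1$ there. Fix a conjunction and a position for each of its inequalities. There are $\mathrm{polylog}(n)$ choices. Each leaves conditions on single entries, together with three equalities between *keys* computed from single entries: one for $a$ and $b$, one for $a$ and $c$, and one for $b$ and $c$.

Form a graph with vertices $(i,\text{key})$, $(j,\text{key})$ and $(k,\text{key})$, where $k\in K$. Each matrix entry that satisfies its own conditions contributes one edge, whose endpoints are given by its two indices and its two keys. The graph has at most $3n^2$ edges, and its triangles are the improving triples that correspond to our choice.

The triangles through a vertex of degree $d'\le d$ lie in a slab of cardinality at most $dd'$. These slabs have total cardinality $O(n^2d)$, so Lemma 2.3 handles them in time $\tilde O(n^2\sqrt d)$. There are $O(n^2/d)$ vertices of degree greater than $d$. One Boolean product with witnesses handles the triangles among them in time $\tilde O((n^2/d)^\omega)$.

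Taking $d=n^{(4\omega-4)/(2\omega+1)}$ and applying Lemma 2.2 proves the theorem. ∎

For the application to bottleneck paths, let $S$ consist of the nondecreasing $h$-tuples over $\mathbb R\cup\{\pm\infty\}$. Let $\odot$ merge two tuples and keep the $h$ smallest numbers, and let $\oplus$ be the lexicographic maximum. Inserting the same number into two sorted tuples and truncating weakly preserves their order, so this is a semiring. It is comparison-based.

Represent an edge of capacity $x$ by $(x,\infty,\dots,\infty)$ and a missing edge by $(-\infty,\dots,-\infty)$, and put $(\infty,\dots,\infty)$ on the diagonal. Deleting a cycle never makes a walk worse. Hence $\lceil\log_2n\rceil$ squarings give the optimal tuples for all pairs. Every finite coordinate that occurs is an input capacity, so bit lengths do not grow.

## 6 Black-Box Matrix Multiplication

In this section we hide $n^2$ independent search problems in the multiplication of a selective semiring. The construction is in the spirit of the classical lower bound for path comparisons by Karger, Koller and Phillips [14].

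*Proof of Theorem 1.4.* The elements are of six kinds, in increasing order:
$$\mathbf 1\ \prec\ a_{ik}\ \prec\ b_{jl}\ \prec\ p\ \prec\ c_{ije}\ \prec\ \mathbf 0\qquad(i,j,k,l\in[n],\ e\in\{0,1\}).$$
The three indexed kinds are ordered lexicographically by $(i,k)$, by $(j,-l)$ and by $(i,j,e)$, respectively. Addition is the minimum.

For $z\in\{0,1\}^{n\times n\times n}$, define a commutative multiplication with unit $\mathbf 1$ by
$$a_{ik}\odot a_{i'k'}=p,\qquad a_{ik}\odot b_{jl}=c_{ije},\quad\text{where } e=\begin{cases}0&\text{if }k<l,\\ z_{ijk}&\text{if }k=l,\\ 1&\text{if }k>l.\end{cases}$$
All other products of two elements different from $\mathbf 1$ equal $\mathbf 0$. Every product of three such elements is $\mathbf 0$, so $\odot$ is associative. It is nondecreasing in each argument, so it distributes over the minimum.

By monotonicity, both sides of an addition table are strictly increasing. A table of size $13$ would therefore contain a table of size $3$ in which each side has a single kind. Neither side is constant and the products are not constant, so one side has kind $a$ and the other has kind $b$.

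The inequalities (1) force the index $i$ to be constant. The symmetric inequalities then force $j$ to be constant. Only two values remain for the products, whereas a table of size $3$ needs at least five. So there is no table of size $13$.

Take $A[i,k]=a_{ik}$ and $B[k,j]=b_{jk}$. The $(i,j)$ entry of their product is $c_{ije}$ with $e=\min_kz_{ijk}$. The product thus solves $n^2$ independent instances of AND on $n$ bits. Solving $N$ such instances with constant success probability requires $\Omega(N\sqrt n)$ quantum queries [15]. A call to $\odot$ can be simulated with $O(1)$ queries to $z$, and the theorem follows. ∎

## Appendix: Proofs of Lemmas 2.1, 2.2 and 2.3

*Proof of Lemma 2.1.* The value $\varphi(x,y)$ is determined by the signs of finitely many polynomials. Let $\hat x\in\mathbb R^D$ list the monomials in $x$ that occur in them, together with the monomial $1$. For fixed $y$, each polynomial is a linear form in $\hat x$. For a sample $R$ of the $y_j$, let $H(R)$ consist of these forms for $y\in R$ and the $D$ coordinate forms.

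Given $x$, consider the cone on which each form of $H(R)$ is nonnegative, nonpositive or zero, according as it is positive, negative or zero at $\hat x$. This polyhedral cone lies in an orthant and contains $\hat x\ne0$. By Carathéodory's theorem, $\hat x$ is a combination, with strictly positive coefficients, of at most $D$ of its extreme rays.

Let $\sigma$ be the set of all such combinations of these rays. No form of $H(R)$ takes opposite signs on the rays, so each has constant sign on $\sigma$. Thus $\{x':\hat x'\in\sigma\}$ contains $x$ and is crossed by no element of $R$.

An extreme ray is specified by $D-1$ forms and the sign of its first nonzero coordinate. The set just constructed is therefore a member $\Delta(\theta)$ of one fixed family, where $\theta$ consists of at most $D^2$ elements of $R$ and one of boundedly many patterns.

The sets $\{y:y\text{ crosses }\Delta(\theta)\}$ form a semialgebraic family and so have bounded VC-dimension [9]. By the $\varepsilon$-net theorem [13], with probability at least $1/2$ a random sample $R$ of size $O(r\log r)$ meets every such set that contains more than $N'/r$ of the $y_j$.

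List all $r^{O(1)}$ parameters that can be built from $R$, and keep those whose sets are crossed by at most $N'/r$ of the $y_j$. If $R$ has the property above, the retained sets cover every $x_i$. We check the covering and draw a new sample if it fails. ∎

*Proof of Lemma 2.2.* Order $[n]$ at random, and let $K_t$ consist of the first $\min(2^t,n)$ indices. A minimizer over $K_0$ is known. Suppose that we know, for each pair, a minimizer over $K_t$.

Fix a pair and condition on $K_{t+1}$. Then $K_t$ is a uniformly random subset containing at least half of its elements. It misses the $z$ best indices of $K_{t+1}$, with ties broken by index, with probability at most $2^{-z}$. Otherwise fewer than $z$ indices of $K_{t+1}$ are improving, and $z$ improvement steps with $K=K_{t+1}$ reach a minimizer. Take $z=O(\log n)$ and apply a union bound over all pairs and all $t$. ∎

*Proof of Lemma 2.3.* Store the factors of the slabs and the prefix sums of their cardinalities. An integer in $[V]$ can then be converted to a triple in $\tilde O(1)$ time.

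Repeatedly search for a triple that satisfies the predicate and whose pair $(i,j)$ is not yet marked, and mark this pair. When $z\ge1$ pairs remain to be found, there are at least $z$ solutions. Quantum search [6] then takes time $\tilde O(\sqrt{V/z})$, with error $1/\mathrm{poly}(n)$. The final unsuccessful search takes time $\tilde O(\sqrt V)$. Summing over $z\le n^2$ gives $\tilde O(n\sqrt V)$. ∎
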